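# The Price of Confidence in Dynamic Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of maintaining $k$ elements that approximately maximize a monotone submodular function while elements are inserted and deleted. Monemizadeh maintains a $(\frac12-\epsilon)$-approximation and reaches failure probability $\delta$ by running $O(\log(n/\delta))$ independent copies, where $n$ bounds the size of the ground set. We ask how far the dependence on $\delta$ can be improved, and we measure time in value queries. Let $N=\min\{n,\log(1/\delta)\}$.

For algorithms that query only elements currently present, we show that any constant approximation needs $\Omega(N/(k^6\log^2N))$ queries per update in the worst case, once $k$ exceeds a constant multiple of $\log^4N$. We give a $(\frac12-\epsilon)$-approximation with $O(k^3\epsilon^{-1}\log k\cdot N)$ queries per update, so repetition is optimal in this model up to $\mathrm{poly}(k,\log N)$ factors. In the same model, for fixed $0<\gamma<1$ and $n$ large compared with $k$, the best deterministic ratio with $n^\gamma$ queries per update lies between $\Omega_\gamma(k^{\gamma/2-1})$ and $O_\gamma(k^{3\gamma-1})$. If amortization and arbitrary queries are allowed, then for fixed $k$ every ratio above the trivial $1/k$ still costs $N^{\Omega(1)}$ queries per update.

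## 1 Introduction

Many selection tasks in machine learning ask for a small subset of a data set that scores well under a monotone submodular function $f$. When the data change, the subset must be repaired after each insertion or deletion, preferably with few evaluations of $f$. Monemizadeh [Mon20] and Lattanzi et al. [LMN+20] showed that random sampling maintains a $(\frac12-\epsilon)$-approximation with amortized update time polynomial in $k$, $1/\epsilon$ and $\log n$.

A distinctive part of [Mon20] is its high probability guarantee. Theorem 9 of that paper reaches any failure probability $\delta$ at the price of a factor $\log(n/\delta)$ in the amortized update time. In this paper we ask whether confidence can be bought more cheaply. Throughout, $n,k\ge2$, $0\le\delta\le\frac14$, logarithms are to base 2, and

$$N=\min\{n,\log(1/\delta)\}.$$

Deterministic algorithms have $\delta=0$ and $N=n$. An element is *live* if it has been inserted and not deleted, and a query is *live* if all its elements are. The queries in [Mon20] are live, as they must be whenever deleted data are really erased. Our main result is the following.

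**Theorem 1** *Let $r,Q\ge1$ and $\mu\ge2$ be integers. Suppose that a randomized algorithm makes only live queries, at most $Q$ per update, and that at each time it reports an $\alpha$-approximation with probability at least $1-\delta$. If $\alpha>4\mu(r+3)\,k^{-r/(r+3)}$, then*

$$Q>\frac{N^{(1-1/\mu)/r}}{64\,k^6\log^2N}.$$

Let $\alpha$ be a constant and take $r=1$. For every $\xi>0$ and every large enough constant $k$, we get $Q=\Omega(N^{1-\xi})$. With $\mu=\lceil\log N\rceil+1$ and $k>(16\mu/\alpha)^4$, we get $Q=\Omega(N/(k^6\log^2N))$. This dependence on $N$ is nearly optimal.

**Theorem 2** *For $0<\epsilon<\frac12$, there is an algorithm that makes $O(k^3\epsilon^{-1}\log k\cdot N)$ live queries per update in the worst case and at each time reports a $(\frac12-\epsilon)$-approximation with probability at least $1-\delta$.*

Larger values of $r$ describe how the ratio deteriorates on a smaller budget. For deterministic algorithms the trade-off has the right form.

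**Theorem 3** *For every integer $r\ge1$, a deterministic algorithm maintains a $\frac1{3r}k^{1/r-1}$-approximation with $O(rk^2n^{1/r})$ live queries per update in the worst case.*

Fix $0<\gamma<1$ and let $n$ be large compared with $k$. We apply Theorem 1 with $r=\lceil1/\gamma\rceil-1$ and a large constant $\mu$, and Theorem 3 with $r=\lfloor1/\gamma\rfloor+1$. It follows that the best deterministic ratio with $n^\gamma$ live queries per update lies between $\Omega_\gamma(k^{\gamma/2-1})$ and $O_\gamma(k^{3\gamma-1})$. For comparison, reporting the best singleton gives $1/k$ with one query per update.

The proof of Theorem 1 needs both the worst-case bound and the restriction to live queries. Our last result drops both, and so applies to the amortized guarantee of [Mon20] itself.

**Theorem 4** *Let $0<\theta<1$ and let $R,Q\ge1$ be integers. Consider a randomized algorithm that may query any set. Suppose that on every stream of $z$ updates, with probability at least $1-\delta$, it maintains an $\alpha$-approximation throughout and makes at most $Qz$ queries. If $\alpha>(1/k+R^{-\theta/250})^{1-\theta}$, then*

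$$Q>\frac1{5k^2R^2}\Big(\frac N{2\log N}\Big)^{1/(R+1)}.$$

Thus, for fixed $k$, every fixed ratio above $1/k$ needs $N^{\Omega(1)}$ amortized queries. If $\delta=0$ and both $k$ and $Q$ are polylogarithmic in $n$, then $\theta=\frac12$ and $R=\Theta(\log n/\log\log n)$ give $\alpha\le k^{-1/2}+(\log n)^{-\Omega(1)}$. We do not claim that the exponent in Theorem 4 is tight. Its hard streams have length at most $N$, so it does not exclude an additive cost in $\delta$ that disappears when amortized over much longer streams.

The closest lower bounds for this problem are due to Chen and Peng [CP22]. They show that ratio $\frac12+\epsilon$ needs $n^{\tilde\Omega(\epsilon)}/k^3$ amortized queries, and that ratio $0.584$ needs $\Omega(n/k^3)$ when $k$ is at least logarithmic. These bounds do not apply below $\frac12$. In that range, Banihashem et al. [BBG+24] achieve an expected cost per update that does not depend on $n$. We know of no published lower bound for this problem that grows with $1/\delta$.

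The closest techniques come from metric clustering. Bateni et al. [BEF+23] prove lower bounds for deterministic dynamic $k$-center by answering distance queries uniformly and deleting points that have been queried often. We use the deletion idea in Section 2 and a version of their adversary in Section 4.3. In a metric, shortest paths extend the answers to a complete instance. For submodular functions, constructing such an extension is the main difficulty.

**Overview of Proof of Theorem 1.** Consider first a deterministic algorithm. We answer each query with a number that depends only on its size, and we join two elements by an edge when they occur together in a small query. We repeatedly delete an element of largest degree. A deleted element gains no further edges, so all degrees stay small.

At the end we choose $k$ live elements whose radius-$r$ neighborhoods overlap little, and we make them a valuable solution. To do so we change the function gradually across the $r$ layers around each of them. The change vanishes on every set that meets only two consecutive layers, and hence on every small query. Large queries reveal nothing because the function is capped.

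The resulting input is described by its deletions and its layers. On $m$ elements this takes only $O(mk\log m)$ bits, however many queries were made. If $\log(1/\delta)$ exceeds this number, then one choice of random bits succeeds on all such inputs, and the deterministic argument applies.

### 1.1 Preliminaries

All functions $f:2^U\to\mathbb R^+$ satisfy $f(\emptyset)=0$. We write $\Delta_f(X|A)=f(A\cup X)-f(A)$, and $\Delta_f(e|A)$ when $X=\{e\}$. The function is *monotone* if these gains are nonnegative. It is *submodular* if $\Delta_f(a|A)\ge\Delta_f(a|A\cup\{b\})$ for all $A$ and all distinct $a,b\notin A$. We write $OPT$ for the largest value of a live set of at most $k$ elements. An *$\alpha$-approximation* is such a set of value at least $\alpha\cdot OPT$.

We identify sets with their indicator vectors. A smooth function with $\partial_a\ge0$, and with $\partial_a\partial_b\le0$ for $a\ne b$, restricts to a monotone submodular function. This follows by integrating over the edges and two-dimensional faces of the cube.

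### 1.2 Basic primitives

We use two simple facts. The first makes large queries useless, a device that also appears in [CP22].

**Lemma 5** *Let $\varphi$ be monotone and submodular on sets of size at most $L+1$, with $\varphi(S)\ge c$ whenever $|S|=L$. Put $f(S)=\min\{c,\varphi(S)\}$ for $|S|<L$, and $f(S)=c$ otherwise. Then $f$ is monotone and submodular.*

**Proof :** On sets of size at most $L+1$ we have $f=\min\{c,\varphi\}$, and taking the minimum with a constant preserves monotone submodularity. This covers the conditions with $|A|<L$. When $|A|\ge L$, all values involved equal $c$. $\square$

**Lemma 6** *If an algorithm fails with probability at most $\delta$ on each of fewer than $1/\delta$ inputs, then some fixing of its random bits succeeds on all of them.*

**Proof :** This is the union bound. $\square$

**Dynamic model.** An input consists of a function and a stream of updates. The stream starts from the empty set and never has more than $n$ live elements. The algorithm knows $n$, $k$ and $\delta$, and may remember every answer. We count value queries only, in both the lower and the upper bounds.

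**Oblivious adversarial model.** The input is fixed before the random bits are drawn. Our interactive adversaries play only against deterministic algorithms, and each play produces one fixed input.

### 1.3 Related work

Deterministic query lower bounds for static metric $1$-median and $k$-median are due to Chang and to Costa and Farokhnejad; see [CF25]. For static submodular maximization, a deterministic lower bound of $\Omega(n^{4/3})$ at the exact ratio $1-1/e$ appears in [FGA26].

The algorithm of Theorem 2 combines the sampling and filtering of [Mon20], the levels with one random element each of [BBG+24], and the parallel thresholds of [LMN+20]. Running copies that are allowed to fall behind is in the spirit of Bernstein, Forster and Henzinger [BFH19]. Theorem 3 is a multi-level form of distributed greedy [MKSK13], whose two-level ratio is $\Theta(1/\sqrt k)$ [BENW15].

The function behind Theorem 4 is modeled on Newtonian capacity, which is submodular [Cho54]. Its analysis is an analogue, for general metrics, of the theorem that inverses of strictly ultrametric matrices have nonpositive off-diagonal entries [MMS94]. Devriendt [Dev25] obtains other submodular functions from metrics that have been scaled up sufficiently.

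## 2 Lower bound for worst-case update time

We first construct the function and then the stream.

### 2.1 Hard function

Let $B=k^{3/(2r+6)}$ and $L=\lceil k^2/B^2\rceil$. Put

$$\lambda_0=1,\qquad \lambda_j=B^{-(j+1)}\ \ (1\le j\le r),\qquad \lambda_{r+1}=0,\qquad d_j=\lambda_j-\lambda_{j+1}.$$

Then $\lambda_r=B^2k^{-3/2}$, $\ k<L\le k^2$, and $\sqrt k\le\lambda_rL\le2\sqrt k$. Define

$$g(t)=2B^2\sum_{j=1}^r(1-e^{-\lambda_jt})+\lambda_r^2\Big(3Lt-\frac{t^2}2\Big).$$

This function increases on $[0,3L]$, and

$$g(k)\le2rB^2+6\lambda_rk^{3/2}=2(r+3)B^2.\tag{1}$$

A *layer system* consists of maps $\ell_1,\dots,\ell_k:U\to\{0,\dots,r+1\}$ with two properties.

- Each $\ell_i$ vanishes at exactly one element $o_i$, and these *centers* are distinct.
- Each element $e$ has $\ell_i(e)\le r$ for at most $\mu$ indices $i$.

For $x\in[0,1]^U$, let $t=\sum_ex_e$ and $n_{ij}=\sum_{e:\ell_i(e)\le j}x_e$. Define

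$$A_i(x)=1-\exp\Big(-\sum_{j=0}^rd_jn_{ij}\Big),\qquad C_i(x)=\sum_{j=0}^r(1-e^{-d_jn_{ij}})\,e^{-\lambda_{j+1}t},$$

$$\varphi(x)=\mu g(t)+\sum_{i=1}^k\big(A_i(x)-C_i(x)\big).$$

The term $A_i$ rewards elements close to $o_i$, and $C_i$ hides this reward from the algorithm. Finally, let $f(S)=\min\{k,\varphi(S)\}$ for $|S|<L$, and $f(S)=k$ otherwise.

**Lemma 7** *The function $f$ is monotone and submodular, and $f(\{o_1,\dots,o_k\})\ge k/2$.*

**Proof :** Each $A_i$ is monotone and submodular. We show the same for $\psi=\mu g-\sum_iC_i$ in the region $t\le L+1$.

Consider one term $c=(1-e^{-d_jn_{ij}})e^{-\lambda_{j+1}t}$, and let $\iota_a$ be the indicator of $\ell_i(a)\le j$. Differentiating and dropping the terms of favorable sign gives

$$\partial_ac\le\iota_ad_j\,e^{-\lambda_{j+1}t},\qquad-\partial_a\partial_bc\le\big(\iota_a\iota_bd_j^2+(\iota_a+\iota_b)d_j\lambda_{j+1}\big)e^{-\lambda_{j+1}t}.$$

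For fixed $a$ and $j$, at most $\mu$ indices $i$ have $\iota_a=1$. Also $d_j\le B^2\lambda_{j+1}$ for $j<r$, and $d_r=\lambda_r\le\lambda_r^2L$. Hence

$$\partial_a\psi\ge\mu\Big(g'(t)-\sum_{j=0}^rd_je^{-\lambda_{j+1}t}\Big)\ge\lambda_r^2(2L-t)\ge0.\tag{2}$$

Now let $a\ne b$, fix $j$, and sum the second bound over $i$.

- For $j=0$ we have $\iota_a\iota_b=0$. The sum is at most $2\mu\lambda_1e^{-\lambda_1t}=2\mu B^2\lambda_1^2e^{-\lambda_1t}$.
- For $j\ge1$ we have $d_j^2+2d_j\lambda_{j+1}\le\lambda_j^2$. The sum is at most $\mu B^2\lambda_{j+1}^2e^{-\lambda_{j+1}t}$ if $j<r$, and at most $\mu\lambda_r^2$ if $j=r$.

These quantities add up to at most $-\mu g''(t)$. Thus $\partial_a\partial_b\psi\le0$.

Since $\psi(0)=0$, inequality (2) gives $\psi\ge0$, and $\varphi(S)\ge\psi(S)\ge\lambda_r^2L^2\ge k$ when $|S|=L$. So Lemma 5 applies. On the set of centers every $n_{ij}$ is at least $1$. As $\sum_jd_j=1$, every $A_i$ is at least $1-1/e$ there. $\square$

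**Lemma 8** *Let $|S|<L$, and suppose that $|\ell_i(a)-\ell_i(b)|\le1$ for all $i$ and all $a,b\in S$. Then $f(S)=\min\{k,\mu g(|S|)\}$.*

**Proof :** We show that $A_i(S)=C_i(S)$. Both vanish if no element of $S$ has $\ell_i\le r$. Otherwise let $h\le r$ be the least value of $\ell_i$ on $S$. Then $n_{ij}=0$ for $j<h$, and $n_{ij}=t$ for $j>h$. Therefore

$$C_i(S)=(1-e^{-d_hn_{ih}})e^{-\lambda_{h+1}t}+\sum_{j=h+1}^r\big(e^{-\lambda_{j+1}t}-e^{-\lambda_jt}\big)=1-e^{-d_hn_{ih}-\lambda_{h+1}t}=A_i(S).\qquad\square$$

### 2.2 Insertions and deletions

Let $U=\{1,\dots,2m\}$. Fix a deterministic algorithm that makes at most $Q$ queries per update, all of them live.

---

**Adversary**

**Input:** The algorithm and the parameter $m$.

1. Let $H$ be the empty graph on $U$.
2. Throughout, answer a query $S$ with $k$ if $|S|\ge L$. Otherwise answer $\min\{k,\mu g(|S|)\}$ and add a clique on $S$ to $H$.
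3. **for** $i=1$ to $m$ **do** insert $2i-1$, insert $2i$, and then delete a live element of largest degree in $H$.
4. Add a clique on the last reported solution to $H$.

**Output:** The stream and the graph $H$.

---

The next lemma is the zeroing argument of Dietz and Sleator [DS87].

**Lemma 9** *Every degree in $H$ is at most $8Qk^4\log(2m)-1$.*

**Proof :** The deletions divide the play into $m+1$ phases. In one phase only live elements gain edges, and the sum of the degrees grows by at most $3QL^2\le\beta:=3Qk^4$.

Let $a_{i,j}$ be the mean of the $j$ largest live degrees at the end of phase $i$, padded with zeros, and let $a_{0,j}=0$. Each deletion removes a largest degree, so $a_{i,j}\le a_{i-1,j+1}+\beta/j$. It follows that

$$a_{i,1}\le\beta\Big(1+\frac12+\dots+\frac1{m+1}\Big)\le2\beta\log(2m).$$

The degree of an element does not change after its deletion. $\square$

Let $\mathcal F_m$ be the family of inputs whose function comes from a layer system on $U$, and whose stream has the form of Step 3 with arbitrary live elements deleted. Then

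$$|\mathcal F_m|\le(2m)^m(r+2)^{2mk}.\tag{3}$$

**Lemma 10** *Suppose that $(16Qk^5\log(2m))^r\le(2m)^{1-1/\mu}$. Then on some input in $\mathcal F_m$, the last reported solution has value at most $4\mu(r+3)k^{-r/(r+3)}\cdot OPT$.*

**Proof :** By Lemma 9, a ball of radius $r$ in $H$ has at most $b=(8Qk^4\log(2m))^r$ elements. The hypothesis gives $kb/m\le(2m)^{-1/\mu}$, and in particular $k\le m$.

Choose distinct $o_1,\dots,o_k$ uniformly among the $m$ elements that are live at the end. A given ball contains more than $\mu$ of them with probability at most $(kb/m)^{\mu+1}<1/(2m)$. So for some choice, none of the $2m$ balls does. Then the maps $\ell_i(e)=\min\{r+1,\mathrm{dist}_H(o_i,e)\}$ form a layer system.

Every query of size less than $L$ is a clique of $H$. By Lemma 8, the function $f$ of this layer system agrees with all answers, so the play is the run of the algorithm on $f$. The last solution is also a clique. By (1), its value is at most $2\mu(r+3)B^2$. Finally, $OPT\ge k/2$ by Lemma 7, and $B^2/k=k^{-r/(r+3)}$. $\square$

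### 2.3 Randomized algorithms

**Proof of Theorem 1 :** Let $m=\lfloor N/(4k\log N)\rfloor$. If $m<k$, the claimed bound is below $1$, so assume $m\ge k$. Since $\alpha\le1$, the hypothesis on $\alpha$ implies $r+2\le k$. We have $2m\le N\le n$, and (3) gives

$$\log|\mathcal F_m|\le3mk\log(2m)\le3N/4<\log(1/\delta).$$

By Lemma 6, we can fix the random bits so that the last solution is an $\alpha$-approximation on all of $\mathcal F_m$. The hypothesis of Lemma 10 must then fail. That is, $16Qk^5\log N>(2m)^{(1-1/\mu)/r}$. The theorem follows from $2m\ge N/(4k\log N)$. $\square$

## 3 Dynamic algorithms with worst-case guarantee

### 3.1 Randomized algorithm

Fix a threshold $\tau>0$. The structure below sees only the updates of elements with $\tau\le f(\{e\})\le4k\tau$, and it counts time in these updates. Every element has an independent uniform priority in $[0,1]$. All answers to queries are stored.

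---

**Replay** (run after every update)

**Input:** The set $V$ of live elements seen by the structure, and the budget $q=3k^2+1$.

1. Let $R_1=V$ and $G_0=\emptyset$.
2. **for** $i=1$ to $k$, as long as $R_i\ne\emptyset$, **do** Steps 3 to 5 (*level $i$*).
3. Let $g_i$ be the element of $R_i$ of least priority, and let $G_i=G_{i-1}\cup\{g_i\}$.
4. Query those values $f(G_i\cup\{e\})$, $e\in R_i$, that are not stored. If there are more than $q$, query only $q$ of them and *stall*, that is, stop without output.
5. Let $R_{i+1}=\{e\in R_i:\Delta_f(e|G_i)\ge\tau\}$.

**Output:** The last set $G_i$.

---

**Lemma 11** *At any fixed time $t$, Replay stalls with probability at most $\frac12$.*

**Proof :** Let $R_i$, $g_i$ and $G_i$ be the objects that Replay would compute at time $t$ with an unlimited budget. Put $j_i=\lfloor|R_i|/(2k^2)\rfloor$, which is nonincreasing in $i$. Let $U_i$ be the set of elements touched by the last $kj_i$ updates, and let

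$$P_i=R_i\cup\{e\in U_i:\Delta_f(e|G_{i-1})\ge\tau\}.$$

Call level $i$ *bad* if the element of least priority in $P_i$ belongs to $U_i$. Otherwise that element is $g_i$.

The set $P_i$ is determined by $g_1,\dots,g_{i-1}$, contains none of them, and is contained in $P_{i-1}$. Condition on $g_1,\dots,g_{i-1}$ and on no earlier level being bad. This event is invariant under permutations of the priorities within $P_i$. So level $i$ is bad with conditional probability at most $|U_i|/|R_i|\le1/(2k)$. With probability at least $\frac12$ no level is bad, and we assume this from now on.

By induction on $i$, at every time $s\in[t-kj_i,t]$ an unlimited run selects the same $g_1,\dots,g_i$. Indeed, its candidates at level $i$ lie in $P_i$ and include the untouched element $g_i$. During this interval, level $i$ needs at most $|P_i|\le3k^2(j_i+1)$ values, and each update adds at most one needed value.

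We claim that level $i$ is completed at every time $s\in[t-(k-i)j_i,t]$. By induction, it is reached at every time from $s_0=t-(k-i+1)j_i$ to $t$. Let $u(s)$ be the number of its needed values that are still missing after time $s$. Then

$$u(s_0)\le\max\{0,|P_i|-q\},\qquad u(s)\le\max\{0,u(s-1)-3k^2\}\quad(s>s_0).$$

So $u(s)=0$ for $s\ge s_0+j_i$, which proves the claim. In particular, every level is completed at time $t$. $\square$

**Proof of Theorem 2 :** If $N=n$, we rerun the greedy algorithm [NWF78] after every update, using $O(nk)$ queries. Otherwise, for each integer power $\tau$ of $1+\epsilon$ we keep $\lceil\log(1/\delta)\rceil$ independent copies of Replay, created when first needed. We query $f(\{e\})$ when $e$ is inserted. We report the best output among the copies whose latest run did not stall.

An update is seen by $O(\epsilon^{-1}\log k)$ thresholds, and each run makes at most $kq$ queries, all live. This gives the query bound.

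Fix a time with $OPT>0$, and take the threshold with $\tau\le OPT/(2k)<(1+\epsilon)\tau$. The live elements that it does not see have value below $\tau$. By Lemma 11, with probability at least $1-\delta$ one of its copies outputs a set $G$. If $|G|=k$, then $f(G)\ge k\tau\ge(\frac12-\epsilon)OPT$. Otherwise every live element has gain below $\tau$ with respect to $G$, so $f(G)\ge OPT-k\tau\ge OPT/2$. $\square$

### 3.2 Deterministic algorithm

**Proof of Theorem 3 :** Store the live elements at distinct leaves of a tree of height $r$ and arity $\lceil n^{1/r}\rceil$. Each internal node runs greedy for up to $k$ steps on the elements stored at its children, and stores the resulting list. After an update we recompute the $r$ ancestors of one leaf, from the bottom up. This takes $O(rk^2n^{1/r})$ live queries. We report the stored list of largest value $A$.

Let $X$ consist of the first $x$ elements of a node's list, or of the whole list if it is shorter. By the greedy rule, $\Delta_f(e|X)\le A/x$ for every $e$ stored at a child of the node.

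Fix a live element $o$ and put $X_0=\{o\}$. Let $X_j$ be the prefix with $x=x_j:=\lceil k^{j/r}\rceil$ at the ancestor of $o$ of height $j$. Then

$$\Delta_f(X_{j-1}|X_j)\le x_{j-1}A/x_j\le2Ak^{-1/r}.$$

Monotone submodular functions satisfy $\Delta_f(X|Z)\le\Delta_f(X|Y)+\Delta_f(Y|Z)$. Hence $\Delta_f(o|X_r)\le2rAk^{-1/r}$. The set $X_r$ is the list of the root for every $o$, so $OPT\le A+2rAk^{1-1/r}\le3rAk^{1-1/r}$. $\square$

## 4 Lower bound for amortized update time

An amortized algorithm can test one set against all elements within a single update, so deletions no longer keep the degrees small. Instead, we let the adversary build a metric, and we turn that metric into a submodular function.

Let $U$ be finite. A *distance* is a symmetric map $D:U\times U\to[1,\infty)$ that satisfies the triangle inequality and has $D(a,a)=1$. For $0<\eta\le\frac14$, let $K$ be the matrix with entries $K(a,b)=D(a,b)^{-\eta}$.

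### 4.1 A positivity lemma

**Lemma 12** *Let $W$ be a diagonal matrix with entries $w_e\ge0$. Suppose that $\sum_{e:D(a,e)\le s}w_e\le Cs^\eta$ for all $a$ and all $s>0$, where $C\eta\le\frac1{100}$. Then $I+KW$ is invertible, and every entry of $G=(I+KW)^{-1}K$ is positive.*

**Proof :** Write $\langle v\rangle=\min\{v,1/v\}$. For $y,s>0$ we have $y^{-\eta}\langle y/s\rangle^\eta=s^\eta\int_{\max\{s,y\}}^\infty2\eta\,t^{-2\eta-1}dt$. The hypothesis therefore gives, for all $a$ and $s$,

$$\sum_ew_e\,D(a,e)^{-\eta}\,\langle D(a,e)/s\rangle^\eta\le2C.\tag{4}$$

In Steps 1 and 2 we assume that $I+KW$ is invertible and $G\ge0$, and we prove $G>0$. Step 3 removes this assumption.

Fix $b$, and put $u(z)=G(z,b)$, $\ \omega_e=w_eu(e)\ge0$ and $x_e=D(b,e)$. Then $u(z)=K(z,b)-\sum_eK(z,e)\,\omega_e$. Define

$$\Psi(s)=1-\sum_e\omega_e(1+x_e/s)^{-\eta},\qquad h(s)=s^{-\eta}\Psi(s),\qquad T(z,e)=K(z,e)-(x_z+x_e)^{-\eta}.$$

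The triangle inequality gives $T\ge0$, and

$$u(z)=h(x_z)-\sum_e\omega_eT(z,e)\le h(x_z).\tag{5}$$

*Step 1: the function $s^{1/4}\Psi(s)$ is positive and increasing.* The function $\Psi$ is nonincreasing. As $s\to0$ we have $\Psi\to1$ and $s\Psi'\to0$, so the derivative of $s^{1/4}\Psi$ is positive for small $s$. Suppose that it first vanishes at $s$. Then $\Psi(s)>0$, and (5) gives

$$\omega_e\le w_e\,x_e^{-\eta}\,\Psi(s)\max\{1,s/x_e\}^{1/4}.\tag{6}$$

Put $v_e=x_e/s$. By $v(1+v)^{-1-\eta}\le\min\{v,v^{-\eta}\}$, (6) and (4),

$$-s\Psi'(s)=\eta\sum_e\omega_ev_e(1+v_e)^{-1-\eta}\le2C\eta\,\Psi(s)<\Psi(s)/4.$$

So the derivative is positive at $s$, a contradiction. Consequently (6) holds for every $s$, and with (4) it yields

$$\sum_e\omega_e\langle x_e/s\rangle^{1/2}\le2C\,\Psi(s).\tag{7}$$

*Step 2: the function $u$ has no zero.* Suppose that $u(a)=0$. Put $d=x_a$, $\ y_e=D(a,e)$ and $h_0=h(d)>0$.

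Let $\rho(y,t)=y^{-\eta}-(y+t)^{-\eta}$. This function decreases in $y$, is increasing and concave in $t$, and is at most $\eta y^{-\eta}\ln(1+t/y)$. Define

$$\Phi(t)=\sum_e\omega_e\,\rho(y_e,\min\{x_e,t\}).$$

Since $d+x_e\le y_e+2\min\{x_e,d\}$, we have $T(a,e)\le2\rho(y_e,\min\{x_e,d\})$. By (5),

$$h_0\le2\Phi(d).\tag{8}$$

Next consider any $z$ with $t:=y_z\le d/2$. We have $K(a,e)-K(z,e)\le\rho(y_e,t)$. Since $d+x_e-t\ge y_e/2$, we also have

$$(x_z+x_e)^{-\eta}-(d+x_e)^{-\eta}\le\rho(d+x_e-t,t)\le\rho(y_e/2,t)\le3\rho(y_e,t).$$

Thus $T(a,e)-T(z,e)\le4\rho(y_e,t)$. The same difference is at most $T(a,e)\le2\rho(y_e,x_e)$. Moreover, $h$ decreases and $\sqrt s\,h(s)$ increases, so $h(x_z)\le h_0(1-t/d)^{-1/2}\le h_0(1+\sqrt{t/d})$. Subtracting (5) at $a$ from (5) at $z$ gives

$$u(z)\le h_0\sqrt{y_z/d}+4\Phi(y_z).\tag{9}$$

Let $\Gamma\ge0$ be the least number such that $u(z)\le\Gamma h_0\sqrt{y_z/d}$ whenever $y_z\le d/2$. We bound $\Phi(t)$, for any $t>0$, in two parts.

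- If $y_e>d/2$, then $y_e\ge\max\{d,x_e\}/3$. Using $\min\{x_e,t\}\le\sqrt{x_et}$, we get $\rho(y_e,\min\{x_e,t\})\le4\eta d^{-\eta}\sqrt{t/d}\,\langle x_e/d\rangle^{1/2}$. By (7), these terms contribute at most $8C\eta\,h_0\sqrt{t/d}$.
- If $y_e\le d/2$, put $v=t/y_e$. The term of $e$ is at most $\eta\Gamma h_0\sqrt{t/d}\cdot w_ey_e^{-\eta}v^{-1/2}\ln(1+v)$, and $v^{-1/2}\ln(1+v)\le4\langle v\rangle^{1/4}$. By (4), these terms contribute at most $8C\eta\,\Gamma h_0\sqrt{t/d}$.

Hence $\Phi(t)\le0.08(1+\Gamma)h_0\sqrt{t/d}$. Now (9) gives $\Gamma\le1+0.32(1+\Gamma)$, so $1+\Gamma<3$. Then (8) gives $h_0\le0.48\,h_0$, a contradiction.

*Step 3: continuity.* Let $\mathcal T$ be the set of $\tau\in[0,1]$ for which $I+\tau KW$ is invertible and $G_\tau=(I+\tau KW)^{-1}K\ge0$. It contains $0$. Steps 1 and 2, applied to $\tau W$, show that $G_\tau>0$ on $\mathcal T$. So $\mathcal T$ is open in $[0,1]$.

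On $\mathcal T$, the identity $G_\tau=K-\tau KWG_\tau$ gives $0\le G_\tau\le K$. At a limit point $\tau$ of $\mathcal T$, a subsequence of these matrices therefore converges to some $G'\ge0$ with $(I+\tau KW)G'=K$. Then $(I+\tau KW)(I-\tau G'W)=I$, so $\tau\in\mathcal T$. Thus $\mathcal T$ is also closed, and $\mathcal T=[0,1]$. $\square$

### 4.2 Hard function

**Lemma 13** *Let $0<\theta<1$ and $\eta=\theta/250$. Every distance $D$ defines a monotone submodular function $\varphi_D$ with the following properties.*

1. *The value $\varphi_D(S)$ depends only on the distances within $S$.*
2. *If $S\ne\emptyset$ and the mean of $K$ over $S\times S$ is $\kappa$, then $\varphi_D(S)\ge|S|^\theta\kappa^{\theta-1}\ge|S|^\theta$.*
3. *If all distances within $S$ equal $1$, then $\varphi_D(S)=|S|^\theta$.*

**Proof :** Let $p=2/\theta-1$ and $\sigma=1-1/p\in(0,1)$. For $c\in[0,\infty)^U$ define

$$F(c)=\max_{\nu\ge0}\Big(\frac1\sigma\sum_ec_e\nu_e^\sigma-\frac12\nu^{\mathsf T}K\nu\Big),\qquad\varphi_D(S)=\frac{F(\mathbf 1_S)}{1/\sigma-1/2}.$$

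The entries of $K$ are positive, so the maximizers stay bounded when $c$ does. Hence $F$ is continuous. It is monotone and has $F(0)=0$. A maximizer vanishes wherever $c$ does, which proves the first property.

For the second, take $\nu=(\kappa|S|)^{-1/(2-\sigma)}\mathbf 1_S$ and use $\sigma/(2-\sigma)=1-\theta$. If $K=1$ on $S\times S$, the objective on $S$ is concave and symmetric, so this $\nu$ is optimal. This proves the third.

It remains to prove submodularity. For $c>0$, a maximizer is strictly positive, because $\nu^\sigma$ has infinite slope at $0$. It therefore satisfies $c=\Lambda(\nu)$, where $\Lambda(\nu)_e=\nu_e^{1/p}(K\nu)_e$. The Jacobian of $\Lambda$ at any $\nu>0$ is

$$\mathrm{diag}(\nu^{1/p})\,(K+W^{-1}),\qquad\text{where }w_e=p\,\nu_e/(K\nu)_e.$$

Two points in a ball of radius $s$ are within distance $2s$. So for $e$ in the ball, $(K\nu)_e$ is at least $(2s)^{-\eta}$ times the total $\nu$-weight of the ball. The total $w$-weight of the ball is therefore at most $2^\eta p\,s^\eta$. Since $2^\eta p\,\eta\le\frac1{100}$, Lemma 12 applies. The Jacobian is invertible, and

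$$(K+W^{-1})^{-1}=W-WGW$$

has negative off-diagonal entries.

The map $\Lambda$ is also proper on the open orthant. Indeed, every $(K\nu)_e$ is within fixed factors of $\max_e\nu_e$. If $\Lambda(\nu)$ stays in a compact set, then so does $\max_e\nu_e$, then every $(K\nu)_e$, and then every $\nu_e$. Hadamard's theorem says that a proper smooth map of $\mathbb R^U$ to itself with everywhere invertible Jacobian is a diffeomorphism [Gor72]. We apply it in logarithmic coordinates and conclude that the maximizer $\nu=\Lambda^{-1}(c)$ is unique and smooth in $c$.

By stationarity, $\partial_aF=\nu_a^\sigma/\sigma$. For $a\ne b$ we get

$$\partial_a\partial_bF=\nu_a^{\sigma-1}\,(W-WGW)(a,b)\,\nu_b^{-1/p}<0.$$

The submodular inequalities thus hold in the open orthant. By continuity they also hold on its boundary. $\square$

### 4.3 Insertions and deletions

**Proof of Theorem 4 :** Put $L=kR$, $\ M=5QL^2$ and $m=M^R$. Suppose for a contradiction that $M^{R+1}\le N/(2\log N)$.

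For a graph $J$ on $U=\{1,\dots,m\}$, define

$$D_J=\min\{R,\max\{1,\mathrm{dist}_J\}\},\qquad f_J=\min\{L^\theta,\varphi_{D_J}\}.$$

By Lemma 13, $f_J$ is monotone and submodular, and it equals $L^\theta$ on all sets of size at least $L$.

Consider the inputs $f_J$ in which $J$ has all degrees below $M$, with a stream that inserts $1,\dots,m$ and then deletes them in some order. There are at most $(m+1)^{mM}\le2^{N/2}$ such inputs. By Lemma 6, we fix the random bits so that on all of them the algorithm is always correct and makes at most $2mQ$ queries.

We now use the adversary of [BEF+23]. We maintain a graph $H$, initially empty. A vertex is *open* while its degree is below $4QL^2$, and *closed* afterwards. Let $H^+$ be $H$ together with a clique on the open vertices.

A query of size at least $L$ is answered by $L^\theta$. For a smaller query $S$, we process the pairs in $S$ one at a time. If a pair is connected in $H^+$, we add a shortest path of $H^+$ between its two vertices to $H$. This adds at most one edge, since a shortest path has at most two open vertices. We then answer $f_H(S)$.

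The graph $H$ only grows and $H^+$ only shrinks. So at every later moment, each graph $J$ with $H\subseteq J\subseteq H^+$ has the same distances on all processed pairs, and $f_J$ agrees with all answers so far. Taking $J=H$ shows that the algorithm never exceeds $2mQ$ queries. Hence $H$ has at most $mQL^2$ edges, and at most $m/2$ vertices ever close.

We insert all elements and then delete live closed vertices, one at a time, until none is left. At that moment at least $m/2$ elements are live, and the reported solution $A$ consists of open vertices. Let $J$ be $H$ together with a clique on $A$. Then $H\subseteq J\subseteq H^+$, and all degrees of $J$ are below $M$. We complete the stream by deleting the remaining elements, and we obtain one of the inputs considered above.

By Lemma 13, $f_J(A)\le k^\theta$. A ball of radius $R-1$ in $J$ has at most $M^{R-1}\le m/(2k)$ vertices. So when $A$ is reported, we can greedily choose a set $O$ of $k$ live elements at pairwise distance at least $R$. The mean of $K$ over $O\times O$ is at most $\kappa=1/k+R^{-\eta}$. Since $k^\theta\kappa^{\theta-1}\le k^\theta R^\eta\le L^\theta$, Lemma 13 gives $f_J(O)\ge k^\theta\kappa^{\theta-1}$. The ratio at that moment is at most $\kappa^{1-\theta}<\alpha$, a contradiction. $\square$

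## Broader Impact

These results are theoretical. They bear on systems that must erase deleted records, respond within a fixed time and almost never fail. For general submodular objectives accessed through value queries, Theorems 1 and 2 quantify the cost of meeting all three requirements together.
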